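# Coverage of Clustered Confidence Intervals in Regression Discontinuity Designs with Any Number of Support Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidence intervals (CIs) for regression discontinuity designs whose standard errors are clustered by the running variable. Kolesár and Rothe (2018) derived limits of the clustered variance estimator in two separate regimes: a fixed number of support points, and many support points of vanishing mass. We obtain a single finite-sample result for the coverage probability. With $n$ observations of leverage $O(1/n)$, coverage is within $O(n^{-1/2})$ of an explicit Gaussian probability, uniformly over the number of support points, their masses, and all conditional expectation functions. This rate cannot be improved. We use the result to give a necessary and sufficient condition for these CIs to be honest over a scale-invariant class, and to find their worst-case coverage under a bound on the second derivative. On a fine equally spaced grid with homoskedastic errors, clustering improves the worst-case coverage of a 95% CI only once that of the unclustered CI has fallen below about 39%.

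## 1. INTRODUCTION

In a regression discontinuity design (RDD), treatment is determined by whether a running variable exceeds a cutoff, and its effect is estimated by comparing polynomial fits on the two sides. Many running variables, such as age or a test score, are discrete. Lee and Card (2008) suggested accounting for the error in the polynomial specification by using standard errors that are clustered by the running variable (CRV), in place of Eicker-Huber-White (EHW) standard errors.

Kolesár and Rothe (2018, henceforth KR) showed that this practice can fail badly. Their analysis rests on two limit theorems for the CRV variance estimator. If the number of support points is fixed, the estimator behaves like a sum of squared normal variables. If the share of every support point vanishes, it behaves like a deterministic sequence. Neither theorem has a rate. Neither covers a design with a few heavy support points and many light ones, as arises under heaping. KR also leave open which conditional expectation functions (CEFs) the CRV CI protects against, noting that this set is hard to describe.

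In this paper, we give one approximation that covers all of these designs. Our main result shows that the coverage of the CRV CI differs from its coverage under normal errors by at most a constant times the square root of the largest leverage of a *single observation*. The constant depends only on the critical value, a third moment, and the degree of heteroskedasticity. The CEF, the number of support points, and the cell sizes are unrestricted. Under KR's condition on the design the error is $O(n^{-1/2})$, and we prove a lower bound of that order for every non-degenerate design with small leverage. The result also covers the usual few-cluster corrections.

We then use the approximation to determine what clustering achieves. First, consider any class of CEFs that is closed under rescaling. At conventional levels, the CRV CI is honest over the class, in the sense of Li (1989), if and only if two conditions hold asymptotically: no support point is influential, and the bias never exceeds a particular weighted norm of the specification errors. Second, under a bound on the second derivative, the worst-case coverage rates of the CRV and EHW CIs differ by at most a constant times the largest cell share plus $n^{-1/2}$, whatever the bound. For equally spaced designs we find the leading term of this difference.

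Work on RDDs since KR has mostly developed CIs that account for bias explicitly (Armstrong and Kolesár, 2018, 2020; Imbens and Wager, 2019; Noack and Rothe, 2024). The theory of cluster-robust inference generally retains the division into a few large clusters (Ibragimov and Müller, 2010; Bester, Conley, and Hansen, 2011) and many negligible ones (Hansen and Lee, 2019; for RDDs, Noack, Olma, and Rothe, 2026). Edgeworth expansions are available in the second case under Cramér-type and higher moment conditions (Djogbenou, MacKinnon, and Nielsen, 2019; Gafarov and Ura, 2026). The finite-sample calculations of Bell and McCaffrey (2002), Imbens and Kolesár (2016), and Hansen (2017, 2025) allow arbitrary clusters, but their distributional results assume normal errors. Much of this literature allows dependence within clusters. We maintain KR's independent sampling, and show that normal-theory calculations are then accurate for every cluster structure and every degree of misspecification.

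Technically, our main result is a Berry-Esseen bound for a second-order cone whose dimension grows with the number of support points $G$. Even the recent sharp bounds for convex sets (Ling, 2026; Zhilova, 2026a), applied to the means of $G$ equal cells, give errors of order $G^{3/2}/\sqrt n$ and at best $G/\sqrt n$, respectively. Dependence on the dimension is unavoidable already for balls (Zhilova, 2026b). Invariance principles for quadratic forms (Rotar', 1979; Götze and Tikhomirov, 1999; Mossel, O'Donnell, and Oleszkiewicz, 2010) give slower rates or require conditions on eigenvalues. The rate $n^{-1/2}$ is classical for Student's statistic, where every cluster is a single observation (Bentkus and Götze, 1996). We obtain it for every partition.

Section 2 sets up the model. Section 3 presents the main result, and Section 4 derives its implications for honesty. Section 5 treats equally spaced designs, and Section 6 concludes. All proofs are in the appendix.

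## 2. ECONOMETRIC FRAMEWORK

### 2.1. Model, estimator and CIs

We observe $n$ units whose running variable $X_i$ lies in a window $[-h,h]$. The cutoff is zero. Unless stated otherwise, probabilities are conditional on $X_1,\dots,X_n$, which we call the design. The outcome and the parameter of interest are

$$
Y_i=\mu(X_i)+\sigma_i\xi_i,\qquad \tau=\lim_{x\downarrow0}\mu(x)-\lim_{x\uparrow0}\mu(x).
$$

We also write $\mu$ for the vector with elements $\mu(X_i)$, and put $\Sigma=\operatorname{diag}\{\sigma_i\}$.

**Assumption 1.** The $\xi_i$ are independent, with $\mathbb E\xi_i=0$, $\mathbb E\xi_i^2=1$, and $\mathbb E|\xi_i|^3\le\beta$. Moreover, $0<\max_i\sigma_i\le\kappa\min_i\sigma_i$.

Let $M$ be the $n\times k$ matrix, assumed to have rank $k=2(p+1)$, with rows $m(X_i)'$, where

$$
m(x)=(\mathbb I\{x\ge0\},\mathbb I\{x\ge0\}x,\dots,\mathbb I\{x\ge0\}x^p,1,x,\dots,x^p)'.
$$

Put $P=M(M'M)^{-1}M'$ and $w=M(M'M)^{-1}e_1$. The local polynomial estimator is $\hat\tau=w'Y$, its standard deviation is $s=\|\Sigma w\|$, and the residuals are $\hat u=(I-P)Y$. The largest leverage is $\lambda=\max_iP_{ii}$.

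Given a partition $I_1,\dots,I_G$ of the units, let $W$ be the $G\times n$ matrix with elements $W_{gi}=w_i\mathbb I\{i\in I_g\}$. The clustered standard error is $\hat s=\|W\hat u\|$. It is the CRV standard error if units are grouped by the value of $X_i$, and the EHW standard error if each unit forms its own group. Our results hold for any partition. We consider CIs of the form

$$
\mathrm{CI}=\big[\hat\tau\pm\|TW\hat u\|\big],\qquad T=\operatorname{diag}\{c_g\},\quad 0\le c_g\le\bar c,
$$

where the $c_g$ may depend on the design. The conventional CI has $c_g=z_{1-\alpha/2}$. For the CRV partition, let $h_g=\sum_{i\in I_g}P_{ii}$. The correction of Bell and McCaffrey (2002) takes $c_g$ proportional to $(1-h_g)^{-1/2}$, and the jackknife takes it proportional to $(1-h_g)^{-1}$.

### 2.2. Coverage under normal errors

Define

$$
b=\frac{w'\mu-\tau}{s},\qquad d=\frac{W(I-P)\mu}{s},\qquad a=\frac{\Sigma w}{s},\qquad A=\frac{W(I-P)\Sigma}{s}.
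$$

Here $b$ is the standardized bias, and $d$ collects the weighted specification errors. Both are linear in the CEF. Since $(\hat\tau-\tau)/s=b+a'\xi$ and $W\hat u/s=d+A\xi$, coverage under normal errors equals

$$
\Gamma(\mu)=\mathbb P\big(|b+a'Z|\le\|T(d+AZ)\|\big),\qquad Z\sim\mathcal N(0,I_n).
$$

This is the probability that a known quadratic function of $Z$ is non-positive, and it is easy to evaluate numerically. We write $\Phi$ and $\phi$ for the standard normal distribution function and density, and

$$
\Psi(t,b)=\Phi(t-b)-\Phi(-t-b)
$$

for the probability that an $\mathcal N(b,1)$ variable lies in $[-t,t]$. For $t>0$, it is strictly decreasing in $|b|$.

## 3. THEORETICAL PROPERTIES OF CRV CONFIDENCE INTERVALS

### 3.1. Arbitrary number of support points

**Theorem 1.** *Suppose that Assumption 1 holds, and let $C$ denote an absolute constant.*

*(i) For every design and every partition,*

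$$
\sup_\mu\big|\mathbb P_\mu(\tau\in\mathrm{CI})-\Gamma(\mu)\big|\le C\beta\kappa^{10}(1+\bar c)^5\sqrt\lambda, \tag{3.1}
$$

*where the supremum is over all CEFs. The analogous bound holds for one-sided CIs.*

*(ii) For every CEF, and every function $f$ whose first three derivatives are bounded in absolute value by one,*

$$
\big|\mathbb Ef(\hat s/s)-\mathbb Ef(\|d+AZ\|)\big|\le C\beta\kappa^3\sqrt\lambda .
$$

*(iii) There is a $\lambda_0>0$, depending only on $\bar c$, with the following property. For every design and partition such that $\lambda\le\lambda_0$ and $Td\ne0$ for some CEF, there are errors satisfying Assumption 1 with $\kappa=1$ and $\beta=3$ for which the left-hand side of (3.1) is at least $1/(25\sqrt n)$.*

The theorem does not require the cell means to be approximately normal, since cells may contain one observation. Nor does it require $\hat s/s$ to concentrate. Instead, the proof uses the fact that adding a multiple of $w$ to the outcomes moves the estimator and leaves the residuals unchanged. This single direction keeps the endpoints of the CI from concentrating near $\tau$, however large $G$ is. We have not tried to optimize the powers of $\kappa$ and $\bar c$.

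**Remark 1.** KR assume i.i.d. sampling. Their Assumption 2 implies that the eigenvalues of $\mathbb E[m(X_i/h)m(X_i/h)'\mid|X_i|\le h]$ exceed some fixed $2\gamma>0$. Given $n$, Chebyshev's inequality shows that those of the sample analog exceed $\gamma$ with probability at least $1-k^2/(\gamma^2n)$. On this event, $\lambda\le k/(\gamma n)$. Coverage averaged over the design is therefore also approximated with error $O(n^{-1/2})$. By part (iii), this is the exact order of the conditional approximation error.

**Remark 2.** We require three moments where KR require four, but we add a bound on the variance ratio. Some such condition is needed for (i), since otherwise one observation could carry all of the variance. It is not needed for a limit theorem about $\hat s$ alone. Suppose only that the errors have bounded third moments, and add independent $\mathcal N(0,\vartheta^2)$ noise to each outcome. Assumption 1 then holds, and $\hat s/\|w\|$ and its normal-error counterpart each move by at most $\vartheta$ in $L^2$. Applying (ii), and letting first $\lambda\to0$ and then $\vartheta\to0$, shows that the expectations of $f$ at these two variables differ by $o(1)$.

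**Remark 3.** The proofs of (i) and (ii) use only that $w$ lies in the column space of $M$. They therefore cover kink designs and any number of covariates. Because (3.1) is uniform in $\mu$, it can also be integrated over random specification errors that are independent of $\xi$, as in the model of Lee and Card (2008).

### 3.2. Few and many support points

From now on, $c_g=c>0$ for all $g$, and constants $C$ may depend on $\beta$, $\kappa$, $c$, and $p$. Define

$$
D=\|d\|,\qquad \omega_g=\frac{\sum_{i\in I_g}w_i^2}{\|w\|^2},\qquad \omega=\max_g\omega_g,\qquad \Lambda=\frac{\|WP\|_F^2}{\|w\|^2},
$$

where $\|\cdot\|_F$ is the Frobenius norm. The weights $\omega_g$ sum to one and measure the influence of each cell. They satisfy $\omega_g\le\lambda|I_g|$. For the CRV partition, $\Lambda=\sum_g\omega_gh_g$ is the sample analog of the downward bias term in KR's decomposition of the variance estimator.

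**Proposition 1.** *Suppose that Assumption 1 holds.*

*(i) For every CEF, $\big|\mathbb P_\mu(\tau\in\mathrm{CI})-\Psi(c\sqrt{1+D^2},b)\big|\le C(\sqrt\omega+\sqrt\lambda)$.*

*(ii) Under homoskedasticity, for every CEF,*

$$
\mathbb P_\mu(\tau\in\mathrm{CI})\le\Psi\big(c\sqrt{1+D^2-\Lambda},0\big)+C\sqrt\lambda,\qquad \Lambda\ge\max\{\omega^2,1/G\}.
$$

Conditional versions of KR's two theorems are the extreme cases of Theorem 1(ii). If $G$ is fixed, $\|d+AZ\|^2$ is a sum of $G$ squared normal variables. If $\omega\to0$, the proof of Proposition 1 shows that $\|d+AZ\|$ concentrates at $\sqrt{1+D^2}$, and hence so does $\hat s/s$. Part (ii) of the proposition turns KR's finding about the mean of the variance estimator into a statement about coverage. Up to the approximation error, the CI undercovers whenever $D^2<\Lambda$, even if the estimator is unbiased.

## 4. HONESTY OF CRV CONFIDENCE INTERVALS

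Consider a sequence of designs, and a class $\mathcal M$ of CEFs that may change along it. We call the CI honest with respect to $\mathcal M$ if

$$
\liminf_{n\to\infty}\ \inf\ \mathbb P_\mu(\tau\in\mathrm{CI})\ge1-\alpha .
$$

The infimum is over $\mu\in\mathcal M$, and over errors satisfying Assumption 1 with fixed $\beta,\kappa\ge1$.

### 4.1. Scale-invariant restrictions

The appeal of clustering is that it does not ask the researcher to bound the magnitude of the misspecification. It is therefore natural to study *cones*: non-empty classes that contain $t\mu$ for every $t>0$ whenever they contain $\mu$. KR's bounded misspecification error class is an example. Define

$$
r(\mathcal M)=\sup_{\mu\in\mathcal M}\frac{|w'\mu-\tau|}{\|W(I-P)\mu\|},\qquad \Xi(r)=\inf_{t>0}\Psi\big(c\sqrt{1+t^2},rt\big),
$$

with $0/0=0$ and $\Xi(\infty)=0$.

**Theorem 2.** *Suppose that Assumption 1 holds and that $\mathcal M$ is a cone.*

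*(i) $\big|\inf_{\mu\in\mathcal M}\mathbb P_\mu(\tau\in\mathrm{CI})-\Xi(r(\mathcal M))\big|\le C(\sqrt\omega+\sqrt\lambda)$.*

*(ii) Let $c=z_{1-\alpha/2}\ge\sqrt3$. Then $\Xi(r)=1-\alpha$ for $r\le1$, $\Xi(r)<1-\alpha$ for $r>1$, and $\Xi(r)=0$ for $r>c$. Along any sequence of designs with $\lambda\to0$, the CI is honest with respect to $\mathcal M$ if and only if*

$$
\omega\to0\qquad\text{and}\qquad\limsup r(\mathcal M)\le1 .
$$

The condition $c\ge\sqrt3$ holds for levels of at least 91.7%. The same threshold appears in Armstrong, Kolesár, and Plagborg-Møller (2022), and in Kaplan and Liu (2024), who study a biased normal estimator paired with a standard error equal to its root mean squared error.

To interpret the theorem, let $\bar w_g$ be the total weight on the $g$th support point, and let $\delta_g$ be the residual there from the polynomial fit to $\mu$. Then $r(\mathcal M)\le1$ says that

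$$
|\mathbb E\hat\tau-\tau|\le\Big(\sum_g\bar w_g^2\delta_g^2\Big)^{1/2}\quad\text{for all }\mu\in\mathcal M .
$$

Up to a factor $1+o(1)$, this inequality defines the largest cone over which the CRV CI can be honest. It is very restrictive. In the setting of Remark 1, the right-hand side is at most of order $\sqrt\omega$ times the root mean squared specification error. The bias at the cutoff must thus be negligible relative to the typical error elsewhere in the window.

### 4.2. Bound on the second derivative

Now let $p=1$, and let $\mathcal M_H(K)$ be the class of CEFs whose derivative is Lipschitz with constant $K$ on each side of the cutoff. KR (Appendix B.1), following Armstrong and Kolesár (2020), show that

$$
B\equiv\sup_{\mu\in\mathcal M_H(K)}|b|=-\frac K{2s}\sum_iw_iX_i^2\operatorname{sign}(X_i),
$$

and that the supremum is attained at $\mu_K(x)=Kx^2\operatorname{sign}(x)/2$. We require that a quadratic could be fitted on each side.

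**Assumption 2.** Let $x_i=|X_i|/h$. On each side of the cutoff, the eigenvalues of $n^{-1}\sum_i(1,x_i,x_i^2)'(1,x_i,x_i^2)$, with the sum taken over that side, are at least $\gamma>0$.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, and let constants also depend on $\gamma$.*

*(i) We have*

$$
\sup_{K\ge0}\Big|\inf_{\mu\in\mathcal M_H(K)}\mathbb P_\mu(\tau\in\mathrm{CI})-\Psi(c,B)\Big|\le C(\omega+n^{-1/2}).
$$

*(ii) If the errors are homoskedastic and $B$ is bounded, then uniformly over $\mu\in\mathcal M_H(K)$,*

$$
\begin{aligned}
\mathbb P_\mu(\tau\in\mathrm{CI})={}&\Psi(c,b)+\frac c2\big[\phi(c-b)+\phi(c+b)\big]\Big\{D^2-\Lambda-\frac{1+c^2-cb\tanh(cb)}2\sum_g\omega_g^2\Big\}\\
&+O(\omega^{3/2}+n^{-1/2}).
\end{aligned}
$$

Under Assumption 2, $\omega$ is at most $2/\gamma$ times the largest cell share. For the EHW partition it is $O(1/n)$. Part (i) therefore shows that clustering changes worst-case coverage by at most a constant times the largest cell share plus $n^{-1/2}$, for all $K$ at once.

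Part (ii) splits the effect of clustering into three terms. The first two are those that KR found in the mean of the variance estimator. The third comes from its variability, and is generally of the same order.

## 5. APPLICATION TO EQUALLY SPACED DESIGNS

Let $p=h=1$, and place $n/(2J)$ observations at each of the points $\pm1/J,\pm2/J,\dots,\pm1$. Denote the worst-case coverage rates of the two CIs over $\mathcal M_H(K)$ by $\pi_{\mathrm{CRV}}$ and $\pi_{\mathrm{EHW}}$.

**Proposition 2.** *Suppose that Assumption 1 holds with homoskedastic errors. Let $J\to\infty$ and $J^2/n\to0$, and choose $K$ so that $B\ge0$ is fixed. Then $J(\pi_{\mathrm{CRV}}-\pi_{\mathrm{EHW}})\to\Delta(B)$, where*

$$
\Delta(B)=\frac c2\big[\phi(c-B)+\phi(c+B)\big]\Big\{\frac47B^2-\frac{13}5-\frac{11}{20}\big[1+c^2-cB\tanh(cB)\big]\Big\}.
$$

In particular, the term $\omega$ in Theorem 3(i) cannot be replaced by one of smaller order. The expression in braces is strictly increasing in $B$, so $\Delta$ changes sign exactly once. Evaluating the formula at $c=1.96$ gives the following values.

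| $B$ | 0 | 1 | 2 | 2.235 | 3 | 4 |
|---|---|---|---|---|---|---|
| Limit of $\pi_{\mathrm{EHW}}$ | 0.950 | 0.830 | 0.484 | 0.392 | 0.149 | 0.021 |
| $\Delta(B)$ | −0.60 | −0.92 | −0.32 | 0.00 | 0.71 | 0.40 |

Clustering thus lowers worst-case coverage whenever that of the EHW CI is above about 39%. Multiplying the CRV variance by the customary factor $G/(G-1)$ adds $1/2$ to the expression in braces, and moves the threshold to about 45%.

With this factor and a linear CEF, the formula gives coverage of approximately $0.95-0.546/J$. This is 92.8% for $J=25$ and 93.9% for $J=50$. The simulations in KR's supplement, with $n=10{,}000$, report 93.1% and 93.9%.

## 6. CONCLUSIONS

Under independent sampling, the theory of CRV CIs does not need to distinguish between few and many support points. One Gaussian formula gives their coverage at the optimal rate, for all cell sizes and all CEFs. It shows that these CIs are honest over a scale-invariant class only under a severe restriction on the bias at the cutoff. Under a bound on the second derivative, any gain over EHW CIs vanishes with the largest cell share. These findings support the use of CIs that account for bias explicitly.

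## APPENDIX A. PROOFS OF RESULTS IN SECTION 3

Theorem 1 follows from a general result that we state in Section A.1 and prove in Sections A.2 and A.3. In these three sections, $b$, $d$, and $A$ are arbitrary, and $C$ is an absolute constant. Throughout, $A_i$ denotes the $i$th column of $A$.

The argument uses Stein's equation together with a concentration inequality (Stein, 1972; Chen and Shao, 2007), the zero-bias transformation (Goldstein and Reinert, 1997), and Gaussian interpolation (see Röllin, 2013). We deal with the kink of the Euclidean norm by writing the norm as an average of one-dimensional projections. This avoids any condition on the spectrum of $A$.

### A.1. Gaussian approximation under general conditions

**Theorem 4.** *Let $\xi$ be as in Assumption 1, and let $H_0(x)=b+q'x+\|d+Ax\|$ for $x\in\mathbb R^n$. Let $\epsilon_i\ge|q_i|+\|A_i\|$, $\epsilon=\max_i\epsilon_i$, and $L^2=\max\{1,\sum_i\epsilon_i^2\}$.*

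*(i) If $|f'|,|f''|,|f'''|\le1$, then $|\mathbb Ef(H_0(\xi))-\mathbb Ef(H_0(Z))|\le C\beta L^2\epsilon$.*

*(ii) If $v$ is a unit vector with $q'v=0$, $Av=0$, and $|v_i|\le\epsilon_i$, then*

$$
\big|\mathbb P(v'\xi\le H_0(\xi))-\mathbb P(v'Z\le H_0(Z))\big|\le C\beta L^4\epsilon .
$$

We may assume that $\epsilon>0$. Note that $\beta\ge1$, and put

$$
\eta=\beta\epsilon,\qquad V(x)=(\|d+Ax\|^2+\eta^2)^{1/2},\qquad H(x)=b+q'x+V(x).
$$

The function $H$ is smooth and convex, its derivatives are bounded, $|\partial_iH|\le\epsilon_i$, and $H-\eta\le H_0\le H$. In case (ii), $v'Z$ is independent of $H_0(Z)$, so the second probability equals $\mathbb E\Phi(H_0(Z))$. The same holds for $H$ and for $H-\eta$, which has the same form as $H$. It therefore suffices to prove both parts with $H$ in place of $H_0$.

### A.2. Auxiliary lemmas

Let $\xi$, $Z$, $N\sim\mathcal N(0,I_G)$, and $N_0\sim\mathcal N(0,1)$ be independent. Put $\theta=A'N$ and $\ell(x)=N'd+\theta'x$, and let $\phi_\eta$ be the $\mathcal N(0,\eta^2)$ density. We have $V(x)=\sqrt{\pi/2}\,\mathbb E|\ell(x)+\eta N_0|$, and the second derivative of $y\mapsto\mathbb E|y+\eta N_0|$ is $2\phi_\eta$. Hence

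$$
\partial_i^2V(x)=\sqrt{2\pi}\,\mathbb E[\theta_i^2\phi_\eta(\ell(x))],\qquad \partial_i^3V(x)=\sqrt{2\pi}\,\mathbb E[\theta_i^3\phi_\eta'(\ell(x))]. \tag{A.1}
$$

If $A=0$, these derivatives vanish and all bounds on them below are trivial. Otherwise $\theta\ne0$ almost surely, and we put

$$
\nu=\theta/\|\theta\|,\qquad R=\sum_i|\theta_i|^3/\|\theta\|^2 .
$$

Let $\xi^{i,y}$ denote $\xi$ with its $i$th element replaced by $y$. For $t\in[0,1]$, let $\zeta^{i,y}=\sqrt{1-t}\,\xi^{i,y}+\sqrt t\,Z$.

**Lemma 1.** *We have $\mathbb ER^2\le3\epsilon^2$. Furthermore, for all $t$, $i$, and $y$,*

$$
\mathbb E\big[(1+|\nu'Z|)\,\phi_\eta(\ell(\zeta^{i,y}))\mid N\big]\le C\,\frac{1+R/\epsilon}{\|\theta\|}, \tag{A.2}
$$

*and*

$$
\sum_i\sup_y\mathbb E\,\partial_i^2V(\zeta^{i,y})\le CL. \tag{A.3}
$$

*Proof.* By the Cauchy-Schwarz inequality, $R^2\le\sum_i\theta_i^4/\|\theta\|^2$. For $z\ge0$, reweight the law of $N$ by a factor proportional to $e^{-z\|\theta\|^2}$. The resulting law is $\mathcal N(0,(I+2zAA')^{-1})$. Under it, $\theta_i$ is centered normal with variance at most $\|A_i\|^2\le\epsilon^2$. Thus $\mathbb E[\theta_i^4e^{-z\|\theta\|^2}]\le3\epsilon^2\mathbb E[\theta_i^2e^{-z\|\theta\|^2}]$, and

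$$
\mathbb ER^2\le\int_0^\infty\sum_i\mathbb E\big[\theta_i^4e^{-z\|\theta\|^2}\big]dz\le3\epsilon^2\,\mathbb E\int_0^\infty\|\theta\|^2e^{-z\|\theta\|^2}dz=3\epsilon^2 .
$$

To prove (A.2), fix $N$. If $t>1/2$, condition on $\xi$. Then $\ell(\zeta^{i,y})$ is a constant plus $\sqrt t\|\theta\|\nu'Z$. Since $(1+|z|)\phi(z)$ is bounded and $\phi_\eta$ integrates to one, the expectation is at most $C/\|\theta\|$.

If $t\le1/2$, condition on $Z$. It then suffices to bound $\mathbb E\phi_\eta(z+\sqrt{1-t}\sum_{j\ne i}\theta_j\xi_j)$ uniformly in $z$. There are two cases.

- Suppose $\theta_i^2\le\|\theta\|^2/2$. The random term has variance at least $\|\theta\|^2/4$. By the Berry-Esseen theorem, its distribution function is within $C\beta R/\|\theta\|$ of the normal one with the same variance. The total variation of $\phi_\eta$ is at most $1/\eta$, so the expectation is at most $C/\|\theta\|+C\beta R/(\eta\|\theta\|)$.
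- Suppose $\theta_i^2>\|\theta\|^2/2$. Then $R\ge\|\theta\|/\sqrt8$, so that $\phi_\eta\le1/\epsilon\le\sqrt8R/(\epsilon\|\theta\|)$.

This proves (A.2). By (A.1) and (A.2), the left-hand side of (A.3) is at most $C\,\mathbb E[\|\theta\|(1+R/\epsilon)]$. Since $\mathbb E\|\theta\|^2\le L^2$, the Cauchy-Schwarz inequality completes the proof. ∎

By Goldstein and Reinert (1997), there are absolutely continuous random variables $\xi_i^*$ such that $\mathbb E[\xi_i\psi(\xi_i)]=\mathbb E\psi'(\xi_i^*)$ for all Lipschitz $\psi$, and $\mathbb E|\xi_i^*|=\mathbb E|\xi_i|^3/2$. We take them independent of all other variables, and write $\xi^{i*}=\xi^{i,\xi_i^*}$. Note that $\mathbb E|\xi_i|+\mathbb E|\xi_i^*|\le3\beta/2$.

For the rest of this subsection, let $v$ be as in Theorem 4(ii), so that $v'\nabla H=0$, and put $U=v'\xi$. Let $\psi:\mathbb R^n\to\mathbb R$ be Lipschitz. Let $\psi_i$ be a bounded measurable function that equals $\partial_i\psi$ almost everywhere on each line parallel to the $i$th axis. The zero-bias identity gives

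$$
\mathbb E\sum_iv_i\psi_i(\xi)-\mathbb E[U\psi(\xi)]=\sum_iv_i\,\mathbb E[\psi_i(\xi)-\psi_i(\xi^{i*})]. \tag{A.4}
$$

Integrating $\partial_i^2V(\xi^{i,y})\ge0$ over $y$ between $\xi_i$ and $\xi_i^*$, and using (A.3) with $t=0$, we also obtain

$$
\sum_i|v_i|\,\mathbb E|\partial_iH(\xi)-\partial_iH(\xi^{i*})|\le CL\eta . \tag{A.5}
$$

Define

$$
S(x)=v'x-H(x),\qquad S^{(i)}=S(\xi^{i,0}),\qquad \Delta_i=2\epsilon(|\xi_i|+|\xi_i^*|).
$$

Then $|\partial_iS|\le2\epsilon_i$ and $v'\nabla S=1$. The variable $\Delta_i$ is independent of $\xi^{i,0}$, and $\mathbb E\Delta_i\le3\eta$. Any two of $S(\xi)$, $S(\xi^{i*})$, and $S^{(i)}$ differ by at most $\Delta_i$.

**Lemma 2.** *For all $i$ and all $r\ge0$, $\mathbb P(|S^{(i)}|\le r)\le C(r+L^2\eta)$.*

*Proof.* Let $Q(r)=\sup_y\mathbb P(|S(\xi)-y|\le r)$. Covering an interval by shorter ones gives $Q(r')\le(1+r'/r)Q(r)$. The event $|\xi_i|\le2$ has probability at least $3/4$ and is independent of $S^{(i)}$, so

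$$
\mathbb P(|S^{(i)}-y|\le r)\le\tfrac43Q(r+4\epsilon). \tag{A.6}
$$

Fix $y$ and $r\ge\epsilon$. Let $\chi$ equal one on $[y-r,y+r]$, vanish outside $[y-2r,y+2r]$, and be linear in between. Then

$$
|\chi(S(\xi))-\chi(S(\xi^{i*}))|\le\min\{1,\Delta_i/r\}\,\mathbb I\{|S^{(i)}-y|\le2r+\Delta_i\}.
$$

By (A.6), the indicator has expectation at most $\frac43(7+\Delta_i/r)Q(r)$ given $\Delta_i$. Since $\min\{1,x\}(7+x)\le8x$, the left-hand side has expectation at most $32\eta Q(r)/r$.

Apply (A.4) to $\psi(x)=\int_y^{S(x)}\chi(z)dz$. Here $|\psi|\le2r$, $\psi_i=\chi(S)\partial_iS$, and $\sum_iv_i\psi_i=\chi(S)$. Using (A.5), and taking the supremum over $y$, we get

$$
Q(r)\le2r+CL\eta+64L^2\eta\,Q(r)/r .
$$

Hence $Q(r)\le Cr$ for $r\ge128L^2\eta$. The claim follows from (A.6) and monotonicity of $Q$. ∎

### A.3. Proof of Theorem 4

*Part (i).* Let $F=f\circ H$ and $\Theta(t)=\mathbb EF(\sqrt{1-t}\,\xi+\sqrt t\,Z)$. Gaussian integration by parts and the zero-bias identity give, for $0<t<1$,

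$$
\Theta'(t)=\frac12\sum_i\mathbb E\big[\partial_i^2F(\zeta^{i,\xi_i})-\partial_i^2F(\zeta^{i,\xi_i^*})\big].
$$

Conditioning on $(\xi_i,\xi_i^*)$, we obtain $|\Theta'(t)|\le\beta\sum_i\sup_y|\mathbb E\,\partial_i^3F(\zeta^{i,y})|$. Now

$$
\partial_i^3F=f'''(H)(\partial_iH)^3+3f''(H)\,\partial_iH\,\partial_i^2V+f'(H)\,\partial_i^3V .
$$

The first term contributes at most $\sum_i\epsilon_i^3\le L^2\epsilon$ to the sum over $i$. By (A.3), the second contributes at most $CL\epsilon$.

For the third, use (A.1), condition on $N$, and integrate by parts with respect to $Z$ in the direction $\nu$. Since $\nu'\nabla\ell=\|\theta\|$, we have, with all functions evaluated at $\zeta^{i,y}$,

$$
\|\theta\|\,\mathbb E[f'(H)\phi_\eta'(\ell)\mid N]=\mathbb E\Big[\big(t^{-1/2}(\nu'Z)f'(H)-f''(H)\,\nu'\nabla H\big)\phi_\eta(\ell)\,\Big|\,N\Big].
$$

Because $\|\nabla H\|\le L$, (A.2) bounds the absolute value of the right-hand side by $C(t^{-1/2}+L)(1+R/\epsilon)/\|\theta\|$. Multiply by $|\theta_i|^3/\|\theta\|$, sum over $i$, and average over $N$. By Lemma 1, the third term contributes at most

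$$
C(t^{-1/2}+L)\,\mathbb E[R+R^2/\epsilon]\le C(t^{-1/2}+L)\epsilon .
$$

Thus $|\Theta'(t)|\le C\beta\epsilon(L^2+t^{-1/2})$, and integrating over $t$ proves (i).

*Part (ii).* Let $g(y,z)=\Phi(y\wedge z)(1-\Phi(y\vee z))/\phi(y)$ be the solution to Stein's equation for the half-line $(-\infty,z]$. It is continuous, and off the diagonal its partial derivatives are

$$
g_1=yg+\mathbb I\{y\le z\}-\Phi(z),\qquad g_2=\phi(z)\,\frac{\mathbb I\{y>z\}-\Phi(y)}{\phi(y)}.
$$

We define $g_1$ and $g_2$ on the diagonal by the same formulas. It is known that $0\le g\le1$ and $|g_1|\le1$ (Chen, Goldstein, and Shao, 2011, Lemma 2.3).

We claim that $|g_2|\le1$ and $|zg_2|\le1+|y|$. By symmetry and continuity, it suffices to take $y>z$. If $y\ge0$, then $(1-\Phi(y))/\phi(y)\le\sqrt{\pi/2}$, so $g_2\le e^{-z^2/2}$. If $y<0$, then $|z|>|y|$, and $g_2\le e^{-(z^2-y^2)/2}\le e^{-(|z|-|y|)^2/2}$. The claim follows in both cases. Consequently, off the diagonal, the second derivatives

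$$
g_{11}=g+yg_1,\qquad g_{12}=yg_2-\phi(z),\qquad g_{22}=-zg_2
$$

are bounded in absolute value by $1+|y|$.

The function $\psi(x)=g(v'x,H(x))$ is Lipschitz. It agrees with one smooth function on $\{S\le0\}$ and with another on $\{S>0\}$. Two locally Lipschitz functions of one variable have equal derivatives almost everywhere on the set where they agree. We may therefore take $\psi_i=v_ig_1+g_2\partial_iH$ in (A.4). Since $\sum_iv_i\psi_i=g_1$, this gives

$$
\mathbb P(U\le H(\xi))-\mathbb E\Phi(H(\xi))=\sum_iv_i\,\mathbb E[\psi_i(\xi)-\psi_i(\xi^{i*})]. \tag{A.7}
$$

Let $E_i$ be the sum of the absolute changes in $g_1$ and $g_2$ between the points $(v'\xi,H(\xi))$ and $(v'\xi^{i*},H(\xi^{i*}))$. Then $E_i\le4$, and

$$
|\psi_i(\xi)-\psi_i(\xi^{i*})|\le|\partial_iH(\xi)-\partial_iH(\xi^{i*})|+\epsilon_iE_i .
$$

If $|S^{(i)}|>\Delta_i$, the segment joining the two points does not meet the diagonal. Its length is at most $\Delta_i$, and its first coordinate stays within $\Delta_i$ of $U^{(i)}=v'\xi^{i,0}$. On this event,

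$$
E_i\le C\min\{1,\Delta_i(1+|U^{(i)}|+\Delta_i)\}\le C\Delta_i(1+|U^{(i)}|).
$$

By independence and Lemma 2,

$$
\mathbb EE_i\le C\eta+4\,\mathbb P(|S^{(i)}|\le\Delta_i)\le CL^2\eta .
$$

Together with (A.5) and $\sum_i|v_i|\epsilon_i\le L^2$, this bounds (A.7) in absolute value by $CL^4\eta$. Finally, part (i) with $f=\Phi$ shows that $\mathbb E\Phi(H(\xi))$ is within $CL^2\eta$ of $\mathbb E\Phi(H(Z))=\mathbb P(v'Z\le H(Z))$. ∎

### A.4. Proof of Theorem 1

Since $Pw=w$, we have $|w_i|=|w'Pe_i|\le\|w\|\sqrt\lambda$. Also $\|W\|_F=\|w\|$ and $s\ge\|w\|\min_i\sigma_i$. Therefore

$$
|a_i|\le\kappa\sqrt\lambda,\qquad \|A_i\|\le\frac{\sigma_i}s\big(|w_i|+\|w\|\,\|Pe_i\|\big)\le2\kappa\sqrt\lambda,\qquad\|A\|_F\le\kappa .
$$

Part (ii) follows from Theorem 4(i) with $H_0(x)=\|d+Ax\|$ and $\epsilon_i=\|A_i\|$.

For part (i), put $v=\Sigma^{-1}w/\|\Sigma^{-1}w\|$, $\rho=a'v$, and $q=v-a/\rho$. Then $Av=0$, $q'v=0$, $|v_i|\le\kappa\sqrt\lambda$, $\rho\ge1/\kappa$, and $\|q\|\le\kappa$. The inequality $b+a'x\le\|T(d+Ax)\|$ is equivalent to

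$$
v'x\le-b/\rho+q'x+\|T(d+Ax)/\rho\| .
$$

Apply Theorem 4(ii) with $\epsilon_i=|v_i|+|q_i|+\bar c\kappa\|A_i\|$. We have $\epsilon\le3(1+\bar c)\kappa^2\sqrt\lambda$ and $L\le2(1+\bar c)\kappa^2$, which gives the bound for one tail. Replacing $(b,d,\xi)$ by $(-b,-d,-\xi)$ gives it for the other. Non-coverage is the disjoint union of the two tail events, so (3.1) follows.

For part (iii), set $\sigma_i=1$, so that $Aa=0$. Choose a CEF whose vector $d=d_0$ satisfies $\|Td_0\|=1$. The left limit of a CEF at zero can be changed without changing its values at the $X_i$. Hence, for any $t>0$ and $y\in\mathbb R$, there is a CEF with $d=td_0$ and $b=t-y$. As $t\to\infty$,

$$
|t-y+a'x|-\|T(td_0+Ax)\|\to l'x-y,\qquad l=a-A'T^2d_0 .
$$

Here $\|l\|\ge a'l=1$, so $\vartheta=l/\|l\|$ satisfies $\max_i|\vartheta_i|\le(1+2\bar c)\sqrt\lambda$.

Let $\xi_i$ be a centered standard exponential variable, multiplied by $-1$ if $l_i<0$. For the CRV partition, this distribution depends on $i$ only through $X_i$. We have $\mathbb E|\xi_i|^3=12/e-2<3$ and $\vartheta_i^3\mathbb E\xi_i^3=2|\vartheta_i|^3$. Both $l'\xi$ and $l'Z$ are continuously distributed. By dominated convergence, the left-hand side of (3.1) is thus at least

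$$
\sup_y|\mathbb P(\vartheta'\xi\le y)-\Phi(y)|\ge|\mathbb E\Phi(\vartheta'\xi)-\mathbb E\Phi(\vartheta'Z)| .
$$

Put $U_i=\sum_{j<i}\vartheta_j\xi_j+\sum_{j>i}\vartheta_jZ_j$. Replacing the variables one at a time, and using Taylor's formula, gives

$$
\mathbb E\Phi(\vartheta'\xi)-\mathbb E\Phi(\vartheta'Z)=\sum_i\Big[\tfrac13|\vartheta_i|^3\,\mathbb E\phi''(U_i)+O(\vartheta_i^4)\Big].
$$

The same replacement argument, applied to $\phi''$, shows that $\mathbb E\phi''(U_i)$ is within $C\max_j|\vartheta_j|$ of $\mathbb E\phi''(Z_1)=-1/(4\sqrt\pi)$. The last display therefore has absolute value at least

$$
\Big(\frac1{12\sqrt\pi}-C(1+2\bar c)\sqrt\lambda\Big)\sum_i|\vartheta_i|^3 .
$$

Since $\sum_i|\vartheta_i|^3\ge n^{-1/2}$ and $12\sqrt\pi<25$, the claim follows for $\lambda_0$ small enough. ∎

### A.5. Proof of Proposition 1

We have $WW'=\|w\|^2\operatorname{diag}\{\omega_g\}$ and $\|W\Sigma\|_F=s$. The matrices $WP\Sigma^2W'$ and $WP\Sigma^2PW'$ have rank at most $k$ and operator norm at most $\kappa^2\omega s^2$. Expanding the trace of $AA'$, we obtain

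$$
\|A\|_{\mathrm{op}}^2\le\kappa^2\omega,\qquad\big|\|A\|_F^2-1\big|\le3k\kappa^2\omega . \tag{A.8}
$$

Let $V_*=\|d+AZ\|$. Then $\mathbb EV_*^2=D^2+\|A\|_F^2$, and the Gaussian Poincaré inequality bounds the variance of $V_*$ by $\|A\|_{\mathrm{op}}^2$. Hence $\mathbb E|V_*-\sqrt{1+D^2}|\le C\sqrt\omega$.

With $v$ as in Section A.4, $V_*$ is a function of $(I-vv')Z$. Conditional on this vector, $a'Z$ is normal with variance $\rho^2\ge\kappa^{-2}$, so $|b+a'Z|$ has density at most $\kappa$. Therefore

$$
|\Gamma(\mu)-\Psi(c\sqrt{1+D^2},b)|\le c\kappa\,\mathbb E|V_*-\sqrt{1+D^2}|\le C\sqrt\omega,
$$

and (i) follows from Theorem 1.

Under homoskedasticity, $Aa=0$ and $\|A\|_F^2=1-\Lambda$. Thus $V_*$ is independent of $a'Z$. Since $y\mapsto\Psi(c\sqrt y,0)$ is concave,

$$
\Gamma(\mu)=\mathbb E\Psi(cV_*,b)\le\mathbb E\Psi(cV_*,0)\le\Psi(c\sqrt{1+D^2-\Lambda},0).
$$

Theorem 1 then gives the coverage bound. Finally, $P-ww'/\|w\|^2$ is positive semi-definite, so $\Lambda\ge\|Ww\|^2/\|w\|^4=\sum_g\omega_g^2\ge\max\{\omega^2,1/G\}$. ∎

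## APPENDIX B. PROOFS OF RESULTS IN SECTIONS 4 AND 5

### B.1. Proof of Theorem 2

The infimum of $\Psi(c\sqrt{1+D^2},b)$ over the positive multiples of a given CEF is $\Xi(|b|/D)$. Since $\Psi$ is continuous and decreasing in $|b|$, its infimum over $\mathcal M$ is $\Xi(r(\mathcal M))$. Part (i) follows from Proposition 1(i).

The function $\Xi$ is non-increasing. Letting $t\to0$ shows that $\Xi\le1-\alpha$, and letting $t\to\infty$ shows that $\Xi(r)=0$ for $r>c$. The expansion

$$
\Psi(c\sqrt{1+t^2},rt)=1-\alpha+c\phi(c)(1-r^2)t^2+O(t^4)
$$

shows that $\Xi(r)<1-\alpha$ for $r>1$.

Next, put $y=\sqrt{1+t^2}$. For $t>0$, the derivative of $t\mapsto\Psi(cy,t)$ has the sign of $\coth(cyt)-y/(ct)$. The partial fraction expansion $\sinh^{-2}x=\sum_{j\in\mathbb Z}(x-\mathrm i\pi j)^{-2}$ gives $\sinh^{-2}x\ge x^{-2}-1/3$, and hence $\coth^2x\ge x^{-2}+2/3$. For $c^2\ge3$, it follows that

$$
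\coth^2(cyt)-\frac{y^2}{c^2t^2}\ge\frac23-\frac{1+y^2}{c^2y^2}\ge0 .
$$

Thus $\Xi(r)=1-\alpha$ for $r\le1$. For $1\le r\le3/2$, the derivative of $\Psi(cy,rt)$ with respect to $r$ is bounded in absolute value by $t\phi((c-3/2)t)\le C$. So $\Xi$ is continuous at one.

Now take homoskedastic errors, and scale any $\mu\in\mathcal M$ towards zero. By Proposition 1(ii), worst-case coverage is at most $\Psi(c\sqrt{1-\omega^2},0)+C\sqrt\lambda$. Honesty therefore requires $\omega\to0$. Given this, part (i) shows that honesty is equivalent to $\Xi(r(\mathcal M))\to1-\alpha$. By the properties of $\Xi$ just established, this holds if and only if $\limsup r(\mathcal M)\le1$. ∎

### B.2. Proof of Theorem 3

The regression is fitted separately on the two sides, so Assumption 2 gives $\lambda\le2/(\gamma n)$ and $\|w\|^2\le2/(\gamma n)$. By Theorem 1, it suffices to prove both claims for $\Gamma(\mu)$. We may assume that $\omega$ is below a small constant, since otherwise the claims hold after enlarging the constants; for (ii), this uses (B.1) below. All constants can be chosen uniformly over $c$ in compact subsets of $(0,\infty)$.

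*Step 1: a bound on $D$.* On one side of the cutoff, let $m_j=n^{-1}\sum_ix_i^j$. The intercept in the regression of $x_i^2$ on $(1,x_i)$ is $-(m_1m_3-m_2^2)/(m_0m_2-m_1^2)$. The denominator lies in $(0,1]$. Since $0\le x_i\le1$,

$$
m_1m_3-m_2^2=m_1\min_z\frac1n\sum_ix_i(x_i-z)^2\ge m_2\min_z\frac1n\sum_i(x_i^2-zx_i)^2\ge\gamma^2 .
$$

Hence $sB\ge\gamma^2Kh^2$. On each side, any $\mu\in\mathcal M_H(K)$ is within $Kh^2/2$ of a linear function, so $sD\le\sqrt\omega\,\|w\|\sqrt n\,Kh^2/2$. It follows that

$$
D\le\gamma^{-5/2}\sqrt\omega\,B. \tag{B.1}
$$

*Step 2: conditioning.* Let $Z_a=a'Z$ and $Z_\perp=Z-aZ_a$, which are independent. Put $e=Aa$, $y_0=d+AZ_\perp$, and $k_0=1-c^2\|e\|^2$. By (A.8), $\|e\|^2\le C\omega$, so $k_0\ge1/2$. Completing the square, the event $(Z_a+b)^2\le c^2\|y_0+eZ_a\|^2$ becomes $(Z_a+\tilde b)^2\le c^2\tilde y$, where

$$
\tilde b=\frac{b-c^2e'y_0}{k_0},\qquad\tilde y=\frac{\|y_0\|^2}{k_0}+\frac{\tilde b^2-b^2/k_0}{c^2}.
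$$

Thus $\Gamma(\mu)=\mathbb E\chi(\tilde y,\tilde b)$, where $\chi(y,b)=\Psi(c\sqrt{y\vee0},b)$.

Let $\iota=\omega(1+B)^2$, and suppose that $\iota\le1$. By (A.8) and (B.1), we have the following bounds.

- $D^2\le C\iota$.
- $e'y_0$ and $d'AZ_\perp$ are normal, with absolute mean and standard deviation at most $C\omega(1+B)$.
- $\|AZ_\perp\|^2$ has mean $\|A\|_F^2-\|e\|^2=1+O(\omega)$, and variance at most $2\|A\|_{\mathrm{op}}^2\|A\|_F^2\le C\omega$.

Hence $\tilde b-b$ is $O(\omega(1+B))$ in $L^6$, and $\tilde y-1$ equals the centered version of $\|AZ_\perp\|^2$ plus a term that is $O(\iota)$ in $L^3$. The $L^3$ norm of a centered Gaussian quadratic form is at most a constant times its standard deviation. We conclude that

$$
|\mathbb E\tilde y-1|+|\mathbb E\tilde b-b|\le C\iota,\qquad\mathbb E(|\tilde y-1|+|\tilde b-b|)^3\le C\iota^{3/2}. \tag{B.2}
$$

*Step 3: proof of (i).* The function $\chi$ is bounded, and its derivatives up to order three are bounded on $|y-1|\le1/2$, uniformly in $b$. Its second-order Taylor polynomial at $(1,b)$ therefore approximates $\chi(\tilde y,\tilde b)$ with error at most $C(|\tilde y-1|+|\tilde b-b|)^3$, for all values of the arguments.

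The first and second derivatives at $(1,b)$ are bounded by $C(1+|b|)\phi(|b|-c)$. Integrating $\phi$ over the interval of length $c/(1+|b|)$ that starts at $|b|-c$ shows that $\phi(|b|-c)\le C(1+|b|)\Psi(c,b)$.

Suppose first that $1+B\le\omega^{-1/6}$, so that $\iota^{3/2}\le\omega$. Then (B.2) gives, for all $\mu\in\mathcal M_H(K)$,

$$
|\Gamma(\mu)-\Psi(c,b)|\le C\omega(1+B)^4\Psi(c,b)+C\omega .
$$

The factor $C\omega(1+B)^4$ is at most $C\omega^{1/3}\le1$. Since $\Psi(c,b)\ge\Psi(c,B)$, and $(1+B)^4\Psi(c,B)$ is bounded,

$$
\Gamma(\mu)\ge\big(1-C\omega(1+B)^4\big)\Psi(c,B)-C\omega\ge\Psi(c,B)-C'\omega .
$$

Taking $\mu=\mu_K$ gives the matching upper bound on $\inf_\mu\Gamma(\mu)$.

For larger $K$, note that $\inf_\mu\Gamma(\mu)$ and $\Psi(c,B)$ are non-negative and non-increasing in $K$. At $1+B=\omega^{-1/6}$, we have $\Psi(c,B)\le C(1+B)^{-6}=C\omega$. Both quantities are thus $O(\omega)$ from that point on.

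*Step 4: proof of (ii).* Under homoskedasticity $e=0$, so that $\tilde b=b$ and $\tilde y=\|d+AZ\|^2$. Then $\mathbb E\tilde y-1=D^2-\Lambda=O(\omega)$, and the variance of $\tilde y$ is $2\|AA'\|_F^2+4\|A'd\|^2$, with $\|A'd\|^2=O(\omega^2)$. Moreover,

$$
AA'=\operatorname{diag}\{\omega_g\}-WPW'/\|w\|^2,
$$

where the second matrix is positive semi-definite with trace $\Lambda\le k\omega$. Hence $\mathbb E(\tilde y-1)^2=2\sum_g\omega_g^2+O(\omega^2)$. The Taylor expansion from Step 3 gives

$$
\Gamma(\mu)=\Psi(c,b)+\partial_y\chi(1,b)\,(D^2-\Lambda)+\partial_y^2\chi(1,b)\sum_g\omega_g^2+O(\omega^{3/2}).
$$

Direct differentiation yields

$$
\partial_y\chi(1,b)=\frac c2[\phi(c-b)+\phi(c+b)],\qquad\partial_y^2\chi(1,b)=-\frac{1+c^2-cb\tanh(cb)}2\,\partial_y\chi(1,b),
$$

which completes the proof. ∎

### B.3. Proof of Proposition 2

For large $J$, Assumption 2 holds with a fixed $\gamma$, and $\omega=O(1/J)$ for the CRV partition. The remainder in Theorem 3(ii) is thus $o(1/J)$. By Theorem 3(i), $\pi_{\mathrm{EHW}}=\Psi(c,B)+o(1/J)$.

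Consider a cell at $x>0$; the other side is symmetric. Convergence of Riemann sums shows that, up to errors of order $1/J$ that are uniform in $x$:

- $J$ times the total weight of the cell equals $\bar w(x)=4-6x$;
- $Jh_g$ equals $\bar h(x)=4-12x+12x^2$;
- the residual from the linear fit to $x^2$ equals $\bar\delta(x)/6$, where $\bar\delta(x)=6x^2-6x+1$, and the intercept of this fit equals $-1/6$.

Integration over $[0,1]$ gives

$$
\int\bar w^2=4,\qquad\int\bar w^4=\frac{176}5,\qquad\int\bar w^2\bar h=\frac{52}5,\qquad\int\bar w^2\bar\delta^2=\frac87 .
$$

Thus $J\omega_g=\bar w(x)^2/8+O(1/J)$. Summing over both sides,

$$
J\Lambda\to\frac{13}5,\qquad J\sum_g\omega_g^2\to\frac{11}{10},\qquad\text{and, at }\mu_K,\quad JD^2\to\frac47B^2 .
$$

Theorem 3(ii), applied at $\mu_K$, now gives $\pi_{\mathrm{CRV}}\le\Psi(c,B)+(\Delta(B)+o(1))/J$. If $B=0$, every CEF in the class has $b=D=0$, and equality holds.

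For the reverse inequality when $B>0$, take CEFs $\mu_J$ whose coverage is within $o(1/J)$ of $\pi_{\mathrm{CRV}}$. Their coverage is $\Psi(c,b)+o(1)$, so $|b|\to B$. The expansion in Theorem 3(ii) is unchanged if $\mu$ is replaced by $-\mu$, so we may assume that $b$ has the same sign as at $\mu_K$.

By KR (Appendix B.1), the observations above the cutoff contribute $\int_0^1\mu''(t)k_J(t)dt$ to the bias, where

$$
k_J(t)=\sum_{i:X_i\ge t}w_i(X_i-t)\le0 .
$$

The function $k_J$ converges uniformly to $\int_t^1(4-6x)(x-t)dx=-t(1-t)^2$. Since $|b|\to B$, the contribution of each side must be asymptotically extremal, so that

$$
\int_0^1\big(1-\mu_J''(t)/K\big)\,t(1-t)^2dt\to0 .
$$

The first factor lies in $[0,2]$, and hence $\mu_J''/K\to1$ in $L^1[0,1]$. The same argument applies below the cutoff. On each side, $\mu_J-\mu_K$ is therefore within $o(K)$ of a linear function.

By the argument for (B.1), the vectors $d$ at $\mu_J$ and $\mu_K$ differ by $o(J^{-1/2})$ in norm. Hence $JD^2\to4B^2/7$ at $\mu_J$ as well. Since $\Psi(c,b)\ge\Psi(c,B)$, Theorem 3(ii) gives $\pi_{\mathrm{CRV}}\ge\Psi(c,B)+(\Delta(B)+o(1))/J$. ∎
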